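\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\eod}{\ensuremath{\hfill\Box}}
\newcommand{\mc}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sat}{\operatorname{sat}}

\title{\LARGE \bf Accelerated Dual Method over Stochastic Networks:\\ A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ananduta, Ocampo-Martinez, and Nedi\'c stated that a distributed version of Nesterov's method has an expected dual gap of order $1/k^2$ when communication links fail at random. We show that this statement is false in general: for every link reliability below one, there is an instance on which the expected gap does not tend to zero. We give a short, self-contained proof of a corrected theorem. It yields the stated rate for the unchanged algorithm when every agent updates with probability at least $3/4$. For arbitrary positive update probabilities, it yields the same rate, with the same step-sizes and communication, once one term is added to the extrapolation step.
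\end{abstract}

\section{Introduction}
Optimal power flow and resource allocation lead to problems in which agents with separate costs must jointly satisfy linear equations. If the costs are strongly convex, the dual function is smooth and its gradient can be evaluated by exchanges between neighbors. Nesterov's method \cite{nesterov1983,beck2009} then gives a distributed algorithm with dual rate $\mc O(1/k^2)$ \cite{beck2014}.

Ananduta, Ocampo-Martinez, and Nedi\'c \cite{aon} adapt this algorithm to random link failures: an agent that misses a message skips its gradient step but still extrapolates. Their main result \cite[Theorem~1]{aon} asserts that the rate is preserved in expectation for all positive link probabilities. Our purpose is to prove this rate simply. It cannot be proved in the generality asserted, because the assertion is false. One must either restrict the probabilities or change the algorithm, and we treat both options in one argument.

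Nesterov's method is known to be sensitive to sampling noise \cite{liu2020,assran2020}. The divergent examples in those papers are quadratic, however, while the assumptions of \cite{aon} force the dual gradient to be bounded. The closest positive result is due to Qu and Richt\'arik \cite[Theorem~3.2]{qu2016}, who extend \cite{fercoq2015} to obtain the rate $\mc O(1/k^2)$ under arbitrary block sampling. Their extrapolation depends on the sampling probabilities, so their theorem does not cover the algorithm of \cite{aon}. Our modification is their idea, and a similar one appears in \cite{liu2020,gupta2024}. Gupta, Siegel, and Wojtowytsch \cite[Theorem~1]{gupta2024} analyze Nesterov's own extrapolation under multiplicative noise. For an $L$-smooth function whose blocks are all updated together with probability $\alpha\in(1/2,1)$, they allow the step-size $(2-1/\alpha)/L$, but not $1/L$.

The contribution of this paper is a counterexample to \cite[Theorem~1]{aon} and a corrected theorem with a short proof. That proof consists of one inequality taken directly from the Lagrangian, its average over the link failures, and a telescoping sum. It needs no differentiability theorem for the dual function, descent lemma, expected separable overapproximation, or comparison with a failure-free algorithm. The potential function combines the probability-weighted distance of \cite{qu2016,aon} with the gradient-norm correction used by Park, Park, and Ryu \cite{park2023} for the optimized gradient method of Kim and Fessler \cite{kim2016}.

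Section~\ref{sec:setup} describes the problem and the network. Section~\ref{sec:method} states the method and the results. The convergence proof is in Section~\ref{sec:conv} and the counterexample is in Section~\ref{sec:counter}. Section~\ref{sec:concl} records what remains open.

\subsection*{Notation and properties}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\col\{\cdot\}$ stacks blocks vertically. For positive weights $\eta_i$, we write $\|x\|_\eta^2=\sum_i\eta_i\|x_i\|^2$. The projection of $t\in\bb R$ onto $[-1,1]$ is $\sat(t)$. We use strong convexity only through the following standard fact.

\begin{property}[Quadratic growth]\label{pr:growth}
If $h$ is differentiable and $\sigma$-strongly convex, and $\bar u$ minimizes $h$ over a convex set $\mc U$, then $h(u)\ge h(\bar u)+\frac\sigma2\|u-\bar u\|^2$ for all $u\in\mc U$. \eod
\end{property}

\section{Problem setup}\label{sec:setup}
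\subsection{Multi-agent optimization problem}
As in \cite{aon}, the agents $\mc N=\{1,\dots,N\}$ solve
\begin{equation}\label{eq:prob}
\begin{aligned}
\underset{u_i\in\mc U_i,\ i\in\mc N}{\operatorname{minimize}}\ \ &\sum_{i\in\mc N}f_i(u_i)\\
\text{s.t.}\ \ &\sum_{j\in\mc N_i\cup\{i\}}G_i^ju_j=g_i,\quad i\in\mc N.
\end{aligned}
\end{equation}
Here $\mc N_i\subseteq\mc N\setminus\{i\}$ contains the in-neighbors of agent $i$, and the matrices $G_i^j\in\bb R^{m_i\times n_j}$ are non-zero. Let $\mc M_j=\{i:j\in\mc N_i\cup\{i\}\}$ index the constraints that involve $u_j$, and let $G^j=\col\{G_i^j,\ i\in\mc M_j\}$.

\begin{assumption}\label{as:cost}
Each $f_i:\bb R^{n_i}\to\bb R$ is differentiable and $\sigma_i$-strongly convex, with $\sigma_i>0$. \eod
\end{assumption}
\begin{assumption}
Each $\mc U_i$ is convex and compact. \eod
\end{assumption}
\begin{assumption}
Problem \eqref{eq:prob} is feasible. \eod
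\end{assumption}

\subsection{Stochastic communication networks}
Let $\mc L(k)$ be the random set of undirected links that work at iteration $k$. Put $b_i(k)=1$ if $\{i,j\}\in\mc L(k)$ for all $j\in\mc N_i$, and $b_i(k)=0$ otherwise.

\begin{assumption}\label{as:link}
The sets $\mc L(1),\mc L(2),\dots$ are independent and identically distributed, and $\alpha_i:=\bb P(b_i(k)=1)>0$ for each $i\in\mc N$. \eod
\end{assumption}

In \cite{aon}, the link $\{i,j\}$ works with probability $\beta_{\{i,j\}}>0$ and $\alpha_i$ is computed as $\prod_{j\in\mc N_i}\beta_{\{i,j\}}$, as for independent links. Our convergence theorem permits any dependence among the links within an iteration. Our counterexamples have independent links.

\section{Proposed method}\label{sec:method}
For multipliers $\lambda=\col\{\lambda_i,\ i\in\mc N\}$, the Lagrangian is
\[
\Lambda(u,\lambda)=\sum_{i\in\mc N}\Big(f_i(u_i)-\langle\lambda_i,g_i\rangle+\sum_{j\in\mc M_i}\langle\lambda_j,G_j^iu_i\rangle\Big).
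\]
It has a unique minimizer $u(\lambda)$ over $\prod_i\mc U_i$. The dual function and the blocks of the residual $r(\lambda)$ are
\[
q(\lambda)=\Lambda(u(\lambda),\lambda),\quad
r_i(\lambda)=\sum_{j\in\mc N_i\cup\{i\}}G_i^ju_j(\lambda)-g_i.
\]
As in \cite[Theorem~1]{aon}, we suppose that $q$ has a maximizer $\lambda^\star$ and that the step-sizes satisfy
\begin{equation}\label{eq:step}
0<\eta_i\le\frac1{L_i},\qquad L_i=\sum_{j\in\mc N_i\cup\{i\}}\frac{\|G^j\|^2}{\sigma_j}.
\end{equation}
We denote the dual gap by $F(\lambda)=q(\lambda^\star)-q(\lambda)\ge0$.

\begin{algorithm}[t]
\caption{Accelerated dual method with weights $\rho_i$}\label{alg}
Set $\theta_1=1$ and $\theta_{k+1}=\big(1+\sqrt{1+4\theta_k^2}\big)/2$.
Agent $i$ starts from $\xi_j^i(0)=\hat\xi_j^i(1)=0$, $j\in\mc M_i$, and does the following for $k\ge1$.
\begin{enumerate}
\item Let $u_i(k)$ minimize $f_i(u_i)+\sum_{j\in\mc M_i}\langle\hat\xi_j^i(k),G_j^iu_i\rangle$ over $\mc U_i$. Transmit $G_j^iu_i(k)$ to each $j\in\mc M_i$ whose link works.
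\item If $b_i(k)=0$, set $\lambda_i(k)=\hat\xi_i^i(k)$. Otherwise, set
\[
\lambda_i(k)=\hat\xi_i^i(k)+\eta_i\Big(\sum_{j\in\mc N_i\cup\{i\}}G_i^ju_j(k)-g_i\Big).
\]
Transmit $\lambda_i(k)$ to each $j\in\mc N_i$ whose link works.
\item For $j\in\mc M_i$, set $\xi_j^i(k)=\lambda_j(k)$ if $j=i$ or this value was received, and $\xi_j^i(k)=\hat\xi_j^i(k)$ otherwise.
\item For $j\in\mc M_i$, set
\begin{align*}
\hat\xi_j^i(k+1)={}&\xi_j^i(k)+\tfrac{\theta_k-1}{\theta_{k+1}}\big(\xi_j^i(k)-\xi_j^i(k-1)\big)\\
&+(\rho_j-1)\tfrac{\theta_k}{\theta_{k+1}}\big(\xi_j^i(k)-\hat\xi_j^i(k)\big).
\end{align*}
\end{enumerate}
\end{algorithm}

The method is Algorithm~\ref{alg}. When all $\rho_i=1$, the last term in Step~4 vanishes and we recover \cite[Algorithm~2]{aon} exactly. We call this case the \emph{original method}. The assertion of \cite[Theorem~1]{aon} is that the original method always satisfies $\bb EF(\lambda(k))\le C/(k+1)^2$ for some constant $C$, and hence $\bb EF(\lambda(k))\to0$. The corrected statement is the following.

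\begin{theorem}\label{th:conv}
Under Assumptions \ref{as:cost}--\ref{as:link}, run Algorithm~\ref{alg} with step-sizes \eqref{eq:step} and weights
\begin{equation}\label{eq:rho}
0<\rho_i\le2\big(1-\sqrt{1-\alpha_i}\big),\qquad i\in\mc N.
\end{equation}
Then:
\begin{enumerate}
\item For every $k\ge1$,
\begin{equation}\label{eq:rate}
\bb EF(\lambda(k))\le\frac{2}{(k+1)^2}\sum_{i\in\mc N}\frac{\|\lambda_i^\star\|^2}{\alpha_i\rho_i\eta_i}.
\end{equation}
\item $F(\lambda(k))\to0$ in mean and almost surely.
\end{enumerate}
In particular, both conclusions hold for the original method if all $\alpha_i\ge3/4$. They hold for arbitrary $\alpha_i>0$ if $0<\rho_i\le\alpha_i$. \eod
\end{theorem}

Thus any positive lower bound on $\alpha_i$ is an admissible weight, and only agent $i$ and its in-neighbors need to know it. For $\rho_i=\alpha_i$, the method is a distributed form of \cite[Algorithm~2]{qu2016}, and \eqref{eq:rate} agrees with the bound obtained there for the same step-sizes. For $\alpha_i=1$ and $\rho_i=2$, it is the main iteration of the optimized gradient method \cite{kim2016,park2023}.

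The next two results show that the original method needs a restriction on the probabilities.

\begin{theorem}\label{th:false}
For every $\beta\in(0,1)$, there is an instance satisfying Assumptions \ref{as:cost}--\ref{as:link} and \eqref{eq:step}, with a dual maximizer and with links working independently with probability $\beta$, on which the original method has
\[
\limsup_{k\to\infty}\bb EF(\lambda(k))>0.
\]
Hence both parts of \cite[Theorem~1]{aon} are false. \eod
\end{theorem}

\begin{proposition}\label{pr:two}
For every $\alpha\in(0,2/3)$, there is a family of two-agent instances, differing only in the sets $\mc U_i=[-B,B]$, $B\ge1$, with $\alpha_i=\alpha$, $\eta_i=1/L_i$, and a common $\lambda^\star$, on which the original method has $\sup_{B,k}\bb EF(\lambda(k))=\infty$. Hence the threshold $3/4$ for \eqref{eq:rate} cannot be lowered below $2/3$. \eod
\end{proposition}

Theorem~\ref{th:false} is proved in Section~\ref{sec:counter} and Proposition~\ref{pr:two} in Appendix~\ref{app:two}.

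\section{Convergence analysis}\label{sec:conv}
The hypotheses of Theorem~\ref{th:conv} hold throughout this section. Section~\ref{sec:pre} proves the basic inequality and its averaged form, and Section~\ref{sec:proof} sums them.

\subsection{Preliminary results}\label{sec:pre}
Whatever the weights, all copies of a multiplier agree. Indeed, suppose that they agree before iteration $k$. If $b_j(k)=1$, every holder of a copy of $\lambda_j$ obtains $\lambda_j(k)$. If $b_j(k)=0$, both cases of Step~3 give the same value. Step~4 preserves the agreement. With $\lambda(0)=0$ and $\hat\lambda_i(k)=\hat\xi_i^i(k)$, the algorithm therefore reads
\begin{align}
\lambda_i(k)={}&\hat\lambda_i(k)+b_i(k)\eta_ir_i(\hat\lambda(k)),\label{eq:x}\\
\hat\lambda_i(k+1)={}&\lambda_i(k)+\tfrac{\theta_k-1}{\theta_{k+1}}\big(\lambda_i(k)-\lambda_i(k-1)\big)\notag\\
&+(\rho_i-1)\tfrac{\theta_k}{\theta_{k+1}}\big(\lambda_i(k)-\hat\lambda_i(k)\big).\label{eq:y}
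\end{align}
Each iterate takes finitely many values, so all expectations below are finite. Moreover, $b_i(k)$ is independent of the pair $(\hat\lambda(k),\lambda(k-1))$.

The first lemma is a weighted form of the classical cocoercivity inequality \cite[Theorem~2.1.5]{nesterov2004}. We prove it directly.

\begin{lemma}\label{le:basic}
For all $\lambda$ and $\mu$,
\begin{equation}\label{eq:basic}
F(\lambda)+\langle r(\lambda),\lambda-\mu\rangle+\tfrac12\|r(\lambda)-r(\mu)\|_\eta^2\le F(\mu).
\end{equation}
Moreover, $r(\lambda^\star)=0$. \eod
\end{lemma}
\begin{proof}
Let $\Delta=u(\lambda)-u(\mu)$. Applying Property~\ref{pr:growth} to each summand of $\Lambda(\cdot,\mu)$ gives
\begin{align*}
q(\lambda)+\langle r(\lambda),\mu-\lambda\rangle&=\Lambda(u(\lambda),\mu)\\
&\ge q(\mu)+\tfrac12\textstyle\sum_j\sigma_j\|\Delta_j\|^2.
\end{align*}
By the Cauchy--Schwarz inequality and $\eta_iL_i\le1$,
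\[
\eta_i\|r_i(\lambda)-r_i(\mu)\|^2\le\sum_{j\in\mc N_i\cup\{i\}}\sigma_j\frac{\|G_i^j\Delta_j\|^2}{\|G^j\|^2}.
\]
Since $\sum_{i\in\mc M_j}\|G_i^j\Delta_j\|^2=\|G^j\Delta_j\|^2$, the right-hand sides add up to at most $\sum_j\sigma_j\|\Delta_j\|^2$. This proves \eqref{eq:basic}. For $\mu=\lambda^\star$ and $\lambda_i=\lambda_i^\star+\eta_ir_i(\lambda^\star)$, it becomes $F(\lambda)+\frac12\|r(\lambda)\|_\eta^2+\frac12\|r(\lambda^\star)\|_\eta^2\le0$, so $r(\lambda^\star)=0$.
\end{proof}

To average \eqref{eq:basic} over the link failures, define
\[
R(\lambda)=\tfrac14\sum_{i\in\mc N}\rho_i\eta_i\|r_i(\lambda)\|^2,\quad
e_k=\bb E\big[(F-R)(\hat\lambda(k))\big].
\]

\begin{lemma}\label{le:avg}
Let $k\ge1$, and let $\mu$ be any random vector with finitely many values, possibly dependent on $\mc L(k)$. Then
\begin{equation}\label{eq:avg}
\bb E\big[(F+R)(\mu)+\langle r(\mu),\mu-\lambda(k)\rangle\big]\le e_k.
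\end{equation}
\end{lemma}
\begin{proof}
Write $v=r(\hat\lambda(k))$, $w=r(\mu)$, and $b_i=b_i(k)$. Apply \eqref{eq:basic} to the pair $(\mu,\hat\lambda(k))$ and substitute \eqref{eq:x}:
\begin{multline*}
F(\hat\lambda(k))\ge F(\mu)+\langle w,\mu-\lambda(k)\rangle\\
+\sum_{i}\frac{\eta_i}2\Big(\|v_i\|^2+\|w_i\|^2-2\langle(1-b_i)v_i,w_i\rangle\Big).
\end{multline*}
Independence gives $\bb E\|(1-b_i)v_i\|^2=(1-\alpha_i)\bb E\|v_i\|^2$. Hence, by the Cauchy--Schwarz inequality and $2st\le s^2+t^2$,
\[
2\,\bb E\langle(1-b_i)v_i,w_i\rangle\le\sqrt{1-\alpha_i}\;\bb E\big[\|v_i\|^2+\|w_i\|^2\big].
\]
By \eqref{eq:rho}, the sum over $i$ thus has expectation at least $\bb E[R(\hat\lambda(k))+R(\mu)]$, which proves \eqref{eq:avg}.
\end{proof}

\subsection{Proof of Theorem \ref{th:conv}}\label{sec:proof}
Set $\theta_0=e_0=0$, so that $\theta_k^2=\theta_k+\theta_{k-1}^2$ for all $k\ge1$. For $k\ge0$, let
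\begin{align*}
\omega(k)&=\theta_{k+1}\hat\lambda(k+1)-(\theta_{k+1}-1)\lambda(k)-\lambda^\star,\\
V_k&=\sum_{i\in\mc N}\frac{\bb E\|\omega_i(k)\|^2}{2\alpha_i\rho_i\eta_i}.
\end{align*}
Fix $k\ge1$ and write $\hat\lambda=\hat\lambda(k)$ and $v=r(\hat\lambda)$. By \eqref{eq:y} and \eqref{eq:x},
\[
\omega_i(k)-\omega_i(k-1)=\theta_k\rho_i(\lambda_i(k)-\hat\lambda_i)=\theta_k\rho_i\eta_ib_i(k)v_i.
\]
Expanding the squares and using the independence of $b_i(k)$,
\begin{equation}\label{eq:V}
V_k-V_{k-1}=\bb E\langle v,\theta_k\omega(k-1)\rangle+2\theta_k^2\,\bb ER(\hat\lambda).
\end{equation}
Now $\theta_k\omega(k-1)=\theta_k(\hat\lambda-\lambda^\star)+\theta_{k-1}^2(\hat\lambda-\lambda(k-1))$, and
\begin{align*}
\bb E\langle v,\hat\lambda-\lambda^\star\rangle&\le-\bb E(F+R)(\hat\lambda),\\
\bb E\langle v,\hat\lambda-\lambda(k-1)\rangle&\le e_{k-1}-\bb E(F+R)(\hat\lambda).
\end{align*}
The first bound follows from Lemma~\ref{le:basic} for the pair $(\hat\lambda,\lambda^\star)$, because $\rho_i\le2$. The second is Lemma~\ref{le:avg} at iteration $k-1$ with $\mu=\hat\lambda$. It is used only for $k\ge2$, since $\theta_0=0$. Substituting both into \eqref{eq:V} gives
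\[
V_k-V_{k-1}\le\theta_{k-1}^2e_{k-1}-\theta_k^2e_k.
\]
Summation yields $\theta_k^2e_k\le V_0$, and Lemma~\ref{le:avg} with $\mu=\lambda(k)$ yields $\bb EF(\lambda(k))\le e_k$. Finally, $\omega(0)=-\lambda^\star$, and $\theta_k\ge(k+1)/2$ because $\theta_{k+1}\ge\theta_k+\frac12$. This proves \eqref{eq:rate}.

By \eqref{eq:rate}, the non-negative series $\sum_kF(\lambda(k))$ has finite mean, so its terms tend to zero in mean and almost surely. The two special cases hold because the right-hand side of \eqref{eq:rho} is at least $1$ when $\alpha_i\ge3/4$, and it always equals $2\alpha_i/(1+\sqrt{1-\alpha_i})\ge\alpha_i$. \eod

\begin{remark}
The gap in \cite[Section~IV-B]{aon} is in the bound on the conditional increment of the weighted distance. After averaging over the links, that increment involves the point $\tilde\lambda(k+1)$ that would result if every agent updated. The deterministic estimate invoked there thus produces $F(\tilde\lambda(k+1))$, whereas telescoping requires $F(\lambda(k+1))$. The two points are denoted by the same symbol in \cite{aon}. \eod
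\end{remark}

\section{Counterexample}\label{sec:counter}
We now prove Theorem~\ref{th:false}. Given $\beta\in(0,1)$, choose $N\ge2$ such that $\alpha:=\beta^{N-1}\le1/300$. Agent $j$ has the variable $u_j=(a_j,c_j)\in[-1,1]^2$ and the cost $\frac12(a_j-1)^2+\frac12c_j^2$. The constraints of agent $1$ and of agents $j\ge2$ are, respectively,
\[
a_1+\dots+a_N=0,\qquad c_j-c_1=0.
\]
The links $\{1,j\}$ work independently with probability $\beta$, so $\alpha_1=\alpha$. The point $u=0$ is feasible and interior to the local sets. We have $\sigma_j=1$ for all $j$, $\|G^1\|^2=N-1$, and $\|G^j\|^2=1$ for $j\ge2$. Hence $L_1=2(N-1)$ and $L_j=N$ for $j\ge2$, and the step-sizes $\eta_i=1/(2N)$ satisfy \eqref{eq:step}.

Run the original method. By induction, all $c_j$ remain zero, and so do $\lambda_2,\dots,\lambda_N$. Put $x_k=1-\lambda_1(k)$ and $y_k=1-\hat\lambda_1(k)$. At iteration $k$, every agent chooses $a_j=\sat(y_k)$. Thus $x_0=y_1=1$ and
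\begin{equation}\label{eq:scalar}
\begin{aligned}
x_k&=y_k-\tfrac12b_1(k)\sat(y_k),\\
y_{k+1}&=x_k+\kappa_k(x_k-x_{k-1}),
\end{aligned}
\end{equation}
where $\kappa_k=(\theta_k-1)/\theta_{k+1}$. Note that $\kappa_1=0$, that $0<\kappa_k<1$ for $k\ge2$, and that $\kappa_k\to1$.

Let $H(x)=\max_{|a|\le1}(xa-a^2/2)$. This function is even, convex, and zero only at $0$. Direct minimization gives $q(1-x,0,\dots,0)=N/2-NH(x)$. Since $u=0$ has cost $N/2$, weak duality shows that $\lambda^\star=(1,0,\dots,0)$ is optimal. Therefore $F(\lambda(k))=NH(x_k)$.

In terms of $s_k=(y_k,\,y_k-x_{k-1})$, the recursion \eqref{eq:scalar} is $s_{k+1}=M(\kappa_k,t_k)s_k$, where
\[
M(\kappa,t)=\begin{bmatrix}1-t-\kappa t&\kappa\\-\kappa t&\kappa\end{bmatrix},\quad
t_k=\frac{b_1(k)}{2\max\{1,|y_k|\}}.
\]
As $s_2=(x_1,0)\ne0$ and $\det M(\kappa,t)=\kappa(1-t)$, no $s_k$ is zero. The next lemma shows that the origin repels on average, on a logarithmic scale.

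\begin{lemma}\label{le:drift}
Let $0<\alpha\le1/300$. There are $\delta>0$ and a continuous function $W$ on $\bb R^2$, positive away from $0$ and with $W(zs)=|z|W(s)$ for all $z\in\bb R$, such that
\[
\phi(\kappa,t,s):=\ln\frac{W(M(\kappa,t)s)}{W(s)}
\]
satisfies $(1-\alpha)\phi(1,0,s)+\alpha\phi(1,\tfrac12,s)\ge\delta$ for all $s\ne0$. \eod
\end{lemma}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

The function $\phi$ is unchanged when $s$ is rescaled, and it is continuous on the compact set $[\frac12,1]\times[0,\frac12]\times\{\|s\|=1\}$. Hence $|\phi|\le K$ there for some $K$, and for all large $k$ and all $s\ne0$,
\[
(1-\alpha)\phi(\kappa_k,0,s)+\alpha\phi(\kappa_k,\tfrac12,s)\ge\delta/2.
\]
Let $\ell_k=\bb E\ln W(s_k)$, which is finite. The variable $b_1(k)$ is independent of $s_k$, and $t_k=b_1(k)/2$ when $|y_k|\le1$. Conditioning on $s_k$ gives, for all large $k$,
\begin{equation}\label{eq:ell}
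\ell_{k+1}-\ell_k\ge\tfrac\delta2\,\bb P(|y_k|\le1)-K\,\bb P(|y_k|>1).
\end{equation}

Suppose that $\bb EF(\lambda(k))\to0$. Jensen's inequality gives $H(\bb E|x_k|)\le\bb EH(x_k)\to0$, so $\bb E|x_k|\to0$. By \eqref{eq:scalar}, also $\bb E\|s_k\|\to0$. Since $W$ is bounded by a multiple of the norm,
\[
\ell_k\le\ln\bb EW(s_k)\to-\infty.
\]
On the other hand, $\bb P(|y_k|>1)\to0$ by Markov's inequality, so \eqref{eq:ell} shows that $\ell_k$ is eventually increasing. This contradiction proves Theorem~\ref{th:false}. \eod

\section{Conclusion}\label{sec:concl}
The convergence theorem of \cite{aon} fails under its stated assumptions. Its conclusions hold for the original method when all update probabilities are at least $3/4$, and for all positive update probabilities after a one-term change. Both facts follow from inequality \eqref{eq:basic}. We have not determined the exact threshold above which the original method satisfies \eqref{eq:rate}, only that it lies in $[2/3,3/4]$. The threshold may be lower if the constant is allowed to depend arbitrarily on the instance.

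\appendix
\subsection{Proof of Lemma \ref{le:drift}}\label{app:drift}
Let $p(\tau)=2^{(1+\sat(\tau/15))/2}$. This function is continuous and non-decreasing, with values in $[1,2]$. Define
\[
W(y,d)=\max\{\alpha|y|,\ |d|\,p(y/d)\},
\]
where the second entry is $0$ if $d=0$. Then $W$ is continuous, positive away from the origin, and absolutely homogeneous.

Let $D(s)=(1-\alpha)\phi(1,0,s)+\alpha\phi(1,\frac12,s)$. By scaling and continuity, it suffices to bound $D$ below by a positive constant at the points $s=(\tau,1)$. The images of such a point under $M(1,0)$ and $M(1,\frac12)$ are
\[
s^0=(\tau+1,1),\qquad s^1=(1,1-\tau/2).
\]

First, let $|\tau|\ge14$. Since $p$ is non-decreasing and $W(s)\ge1$, we have $W(s^0)\ge W(s)-\alpha\ge(1-\alpha)W(s)$. Also, $W(s)\le|\tau|/7$ and $W(s^1)\ge|\tau|/2-1\ge3|\tau|/7$. Therefore
\[
D(s)\ge(1-\alpha)\ln(1-\alpha)+\alpha\ln3\ge\alpha(\ln3-1)>0.
\]

Next, let $|\tau|\le14$. Then $W(s)=p(\tau)\le2$. Moreover, $W(s^0)\ge p(\tau+1)=2^{1/30}W(s)$ and $W(s^1)\ge\alpha$. Therefore
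\begin{align*}
\frac{D(s)}{\ln2}&\ge\frac{1-\alpha}{30}-\alpha\log_2\frac2\alpha\\
&\ge\frac1{300}\Big(\frac{299}{30}-\log_2600\Big)>0.
\end{align*}
Here we used that $\alpha\log_2(2/\alpha)$ increases on $(0,1/300]$ and that $\log_2600<9.5<299/30$. \eod

\subsection{Proof of Proposition \ref{pr:two}}\label{app:two}
Give both agents the cost $\frac12(u_i-1)^2$ on $[-B,B]$ and the constraint $u_1+u_2=0$, and let their link work with probability $\alpha$. Then $L_i=4$, $\eta_i=1/4$, and $\lambda^\star=(\frac12,\frac12)$ is optimal for every $B$. Consider the linear recursion
\[
x_k=(1-b_1(k))y_k,\quad y_{k+1}=x_k+\kappa_k(x_k-x_{k-1}),
\]
with $x_0=y_1=1$. It satisfies $|x_k|,|y_k|\le3^k$. If $B\ge3^k$, the local sets have no effect through iteration $k$, and the original method has $1-\lambda_1(k)-\lambda_2(k)=x_k$ and $F(\lambda(k))=x_k^2$. It thus suffices to show that $\bb Ex_k^2$ is unbounded.

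Put $\gamma=1-\alpha\in(\frac13,1)$ and
\[
Q(a,c)=\frac{a^2}\gamma-\frac{4ac}{1+\gamma}+c^2,\quad
\varepsilon=\frac{(3\gamma-1)(1-\gamma)}{\gamma(1+\gamma)}>0.
\]
The form $Q$ is positive definite because $(1+\gamma)^2>4\gamma$. If $\kappa_k$ is replaced by $1$, one step sends $(a,c)=(x_k,x_{k-1})$ to $(2a-c,a)$ with probability $\gamma$, and to $(0,a)$ otherwise. The expected value of $Q$ after this step is
\[
(2a-c)^2-\frac{4\gamma a(2a-c)}{1+\gamma}+a^2=Q(a,c)+\varepsilon a^2.
\]
Two such steps therefore add $\varepsilon\big(a^2+\gamma(2a-c)^2\big)$, which is positive definite. The true two-step increment is a quadratic form in $(a,c)$ whose coefficients are continuous in $(\kappa_k,\kappa_{k+1})$. Since $\kappa_k\to1$, there is $\nu>0$ such that, for all large $k$,
\[
\bb EQ(x_{k+2},x_{k+1})\ge(1+\nu)\,\bb EQ(x_k,x_{k-1}).
\]
These expectations are positive, because $x_k=x_{k-1}=1$ when the link fails in each of the first $k$ iterations. Hence they are unbounded, and so is $\bb Ex_k^2$. \eod

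\begin{thebibliography}{99}
\bibitem{nesterov1983} Y.~Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Soviet Math. Dokl.}, vol.~27, 1983.
\bibitem{beck2009} A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, no.~1, pp.~183--202, 2009.
\bibitem{beck2014} A.~Beck, A.~Nedi\'c, A.~Ozdaglar, and M.~Teboulle, ``An $O(1/k)$ gradient method for network resource allocation problems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, no.~1, pp.~64--73, 2014.
\bibitem{aon} W.~Ananduta, C.~Ocampo-Martinez, and A.~Nedi\'c, ``Accelerated multi-agent optimization method over stochastic networks,'' arXiv:2009.03775, 2020.
\bibitem{liu2020} C.~Liu and M.~Belkin, ``Accelerating SGD with momentum for over-parameterized learning,'' arXiv:1810.13395, 2018.
\bibitem{assran2020} M.~Assran and M.~Rabbat, ``On the convergence of Nesterov's accelerated gradient method in stochastic settings,'' arXiv:2002.12414, 2020.
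\bibitem{qu2016} Z.~Qu and P.~Richt\'arik, ``Coordinate descent with arbitrary sampling I: Algorithms and complexity,'' arXiv:1412.8060, version of June 2015.
\bibitem{fercoq2015} O.~Fercoq and P.~Richt\'arik, ``Accelerated, parallel, and proximal coordinate descent,'' \emph{SIAM J. Optim.}, vol.~25, no.~4, pp.~1997--2023, 2015.
\bibitem{gupta2024} K.~Gupta, J.~W. Siegel, and S.~Wojtowytsch, ``Nesterov acceleration despite very noisy gradients,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2024, arXiv:2302.05515.
\bibitem{park2023} C.~Park, J.~Park, and E.~K. Ryu, ``Factor-$\sqrt2$ acceleration of accelerated gradient methods,'' \emph{Appl. Math. Optim.}, vol.~88, 2023.
\bibitem{kim2016} D.~Kim and J.~A. Fessler, ``Optimized first-order methods for smooth convex minimization,'' \emph{Math. Program.}, vol.~159, pp.~81--107, 2016.
\bibitem{nesterov2004} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
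\end{thebibliography}

\end{document}
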